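# A Product Law for Undersampling in Partially Parallel MR Imaging with Band-Limited Coils and Locally Sparse Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magnetic resonance data can be undersampled because several coils receive the signal and because images have few edges. We prove that these two savings multiply, up to a polylogarithmic factor, for every array of band-limited coils. The image is divided into cells of $\ell\times\ell$ pixels, and at most a fraction $\rho$ of each cell may consist of edge pixels. Suppose that linear sensitivity encoding attains reduction factor $R$ and worst-case geometry factor $g$ with some Cartesian mask. If the number of cells exceeds a threshold depending on the bandwidth, on $g$, and polylogarithmically on the image size, we construct one mask with reduction factor at least $cR/(\rho\log^6\ell)$ from which total variation (TV) minimization recovers all such images. An alternating algorithm reaches, at a linear rate, the Euclidean error corresponding to geometry factor $O(g)$. Conversely, among Cartesian masks with repeated samples allowed, no method can improve on the best linear reduction factor by more than $12/\rho$ at the same geometry factor. Our masks consist of clusters. We exhibit $K$ coils with $R=K$ and $g=1$ for which TV minimization gains only $O(\sqrt K)$ from the coils if the samples outside a small center are well separated.

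**Key words.** partially parallel imaging, total variation, compressed sensing, geometry factor, sampling masks

**AMS subject classifications.** 94A20, 94A08, 68U10, 90C25

## 1. Introduction.

This paper concerns the amount of data needed in *partially parallel imaging* (PPI). In this magnetic resonance (MR) technique, $K$ coils record the same Fourier coefficients of differently weighted copies of one image. The scan time is proportional to the number of frequencies recorded.

Let $u$ be a complex image on the periodic grid $\mathbb Z_n^2$, where $n$ is a power of two, and put $N=n^2$. A *coil array* is a map $S:\mathbb Z_n^2\to\mathbb C^K$ with $\|S(x)\|_2\le1$, whose components are the sensitivities. The sample at the frequency $\omega\in\mathbb Z_n^2$ is

$$B_\omega u=\frac1n\sum_x e^{-2\pi\mathrm i\,\omega\cdot x/n}\,u(x)S(x)\in\mathbb C^K. \tag{1}$$

A *mask* $M$ is a nonempty finite list of frequencies. Repetitions, which model signal averaging, are allowed and are counted in $|M|$. Stacking the $B_\omega$ for $\omega\in M$ gives a matrix $A_M$. The *reduction factor* is $R(M)=N/|M|$.

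Sensitivity encoding (SENSE) [20] recovers $u$ from data $f\approx A_Mu$ by least squares. Chen, Hager, Huang, Phan, Ye, and Yin [5] developed fast solvers for the regularized model

$$\min_v\ \|v\|_{TV}+\lambda\|A_Mv-f\|_2^2, \tag{2}$$

whose constrained form is

$$\min_v\ \|v\|_{TV}\quad\text{subject to}\quad\|A_Mv-f\|_2\le\eta. \tag{3}$$

Their analysis concerns convergence to a minimizer, and their experiments show that the minimizer is a good image. The purpose of (2) is to collect the saving due to the coils and the saving due to sparsity together. We ask whether it does so, and whether any method could save more.

An array has *bandwidth* $b$, a positive integer, if $S(x)=\sum_{|k|\le b}\gamma_ke^{2\pi\mathrm i\,k\cdot x/n}$ with $\gamma_k\in\mathbb C^K$. In that case

$$B_\omega u=\sum_{|k|\le b}\gamma_k\,\hat u(\omega-k). \tag{4}$$

This idealizes the smoothness of sensitivities, which in [5] are obtained from the central $32\times32$ frequencies. We do not assume that the coils are localized, orthogonal, or random.

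Write $n=q\ell$ with $\ell\ge8$, and divide the grid into $q^2$ square *cells* of side $\ell$. A pixel $x$ is an *edge pixel* of $u$ if the discrete gradient $Du(x)$ is nonzero. For an integer $3\le\sigma\le\ell^2$, let $\mathcal C_\sigma$ consist of the images with at most $\sigma$ edge pixels in each cell. We call $\rho=\sigma/\ell^2$ the edge density and $s=\sigma q^2=\rho N$ the total sparsity.

Reduction factors should be compared at equal noise amplification. Put $\bar A_M=\sqrt{R(M)}\,A_M$ and define

$$g(M)=\sup_{h\ne0}\frac{\|h\|_2}{\|\bar A_Mh\|_2},\qquad g_\sigma(M)=\sup_{u\ne u'\in\mathcal C_\sigma}\frac{\|u-u'\|_2}{\|\bar A_M(u-u')\|_2}. \tag{5}$$

The first quantity is a worst-case version of the geometry factor of [20]. The second limits the stability of every reconstruction method on $\mathcal C_\sigma$. Let $R_{\rm lin}(g)$ and $R_\sigma(g)$ be the largest reduction factors of masks with $g(M)\le g$ and with $g_\sigma(M)\le g$, respectively, or zero if there is no such mask.

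Our main result is that, for every array of bandwidth $b$ and whenever $q\ge Cg^2b^3\log^2N$,

$$R_\sigma(Cg)\ \ge\ \frac{c}{\log^6\ell}\cdot\frac{R_{\rm lin}(g)}{\rho}\qquad\text{and}\qquad R_\sigma(g)\ \le\ 12\,\frac{R_{\rm lin}(g)}{\rho}. \tag{6}$$

The lower bound is attained by a mask from which (3) recovers every image of $\mathcal C_\sigma$ from exact data. For fixed $b$ and $g$, polylogarithmically many cells suffice.

Section 2 reviews earlier work. Section 3 describes the masks and an alternating algorithm, and section 4 proves the recovery guarantees. Section 5 proves the upper bound in (6). It also shows that total sparsity cannot replace sparsity in cells, and that separated samples can lose a factor of nearly $\sqrt K$.

*Notation.* The letters $C$ and $c$ denote positive absolute constants that may change from line to line, while $C_1$ and $C_2$ are fixed. A hat denotes the unitary discrete Fourier transform, a star the adjoint, and $\|\cdot\|$ the operator norm. For a frequency $k$, $|k|$ is its periodic distance to $0$ in the maximum norm, and $V_r=\{k:|k|\le r\}$. For a set $T$, $\|v\|_T$ is the Euclidean norm of the restriction of $v$ to $T$. The vector $Du(x)\in\mathbb C^2$ holds the periodic forward differences of $u$, and $\|u\|_{TV}=\sum_x\|Du(x)\|_2$. By (1), we always have $\|B_\omega\|\le1$, $\|\bar A_M\|\le n$, and $g(M)\ge1$.

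## 2. Related work.

For one coil of constant sensitivity, exact TV recovery from random Fourier samples was proved by Candès, Romberg, and Tao [4], and the approach was brought to MR practice in [16]. Needell and Ward [17] obtained near-optimal stability estimates for TV minimization. Fourier versions are due to Krahmer and Ward [14], Poon [19], and Adcock, Dexter, and Xu [1]. They require $s$ samples up to logarithmic factors. They do not apply directly to (1), because $D$ does not commute with multiplication by $S$ and because all coils share one mask.

Liang, Liu, Wang, and Ying [15] proposed a two-stage method whose reduction factor is a product. It applies compressed sensing to the aliased image of each coil and then unfolds by SENSE. Folding by a factor $R$ can raise the edge density by the same factor, so single-coil theory does not guarantee a combined gain for this method. Coherence bounds for coil arrays appear in [23]. The limits of combined acceleration were studied by simulation in [18].

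The closest theoretical work is that of Chun and Adcock [6]; see also [8] and the block sampling theory of [3]. They introduced *sparse and distributed* vectors, of which $\mathcal C_\sigma$ is the gradient analogue. For a shared mask, they proved that $\ell_1$ minimization recovers a fixed pixel-sparse vector from $s/K$ samples, up to logarithms, for a family of piecewise constant sensitivities. Guarantees that hold for all sparse vectors at once were obtained in [7] for subgaussian measurements. Our result treats TV and Fourier measurements, holds for all images in the class at once, and has a converse for each individual array. We know of no earlier result of the form (6).

Several of our tools are borrowed. Local interpolation in $k$-space is the principle of GRAPPA [12]. We justify it by the polynomial method of Demko, Moss, and Smith [10] and by weights of Combes–Thomas type [9]. Windowing followed by periodization is standard in short-time Fourier analysis. Lemma 4.2 is a variant of the single-coil results in [1, 14], derived from the theorem of Rudelson and Vershynin [21]. Algorithm 2 combines an unsquared fidelity term, as in [2], with the idea of iterating an approximate projection, as in [13]. The test images in section 5 are Dirac combs, familiar from [11].

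## 3. Proposed masks and algorithm.

### 3.1. The product mask.

We combine two masks. The first is any SENSE mask $\Gamma$ with $g(\Gamma)\le g<\infty$. Write $R=R(\Gamma)$, and let $\kappa$ be the condition number of $A_\Gamma$.

The second is a single-coil mask for small images and does not depend on $S$. With $p=8\ell$ and $t=C_1\sigma$, it is a set $\Omega\subset\mathbb Z_p^2$ with reduction factor $R'=p^2/|\Omega|$ such that

$$\|v\|_2\le9\sqrt{R'}\,\|\hat v\|_\Omega+t^{-1/2}\|v\|_{TV}\quad\text{for all }v:\mathbb Z_p^2\to\mathbb C. \tag{7}$$

The number of cells is required to satisfy

$$q\ \ge\ C_2\min\{\,g^2b^3\log^2N,\ \ \kappa\,b\log N\,\}. \tag{8}$$

The absolute constants $C_1$ and $C_2$ are chosen in section 4. In particular, (8) will imply that $8$ divides $q$.

**Algorithm 1.** Construction of the product mask.

1. Choose a translate of $\Gamma$ with as few points in $V_{2q}$ as possible. Let $\Gamma_0$ be the list of these points.
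2. Take the set $\Omega$ given by Lemma 4.2 for $p=8\ell$ and $t=C_1\sigma$. For $k\in\Omega$, put $c_k=(q/8)k\in\mathbb Z_n^2$.
3. Let $M$ be the union of the lists $c_k+\Gamma_0$, $k\in\Omega$. Each frequency receives the largest multiplicity that it has in one of these lists.

If $\Gamma$ has no repetitions, neither does $M$. Averaging over translates gives $|\Gamma_0|\le(4q+1)^2/R\le25q^2/R$. Hence

$$|M|\le\frac{25\,|\Omega|\,|\Gamma|}{\ell^2},\qquad\text{that is,}\qquad R(M)\ge\frac{RR'}{1600}. \tag{9}$$

### 3.2. An alternating algorithm.

For a cell $Q$ define

$$a_Q(h)=\|h\|_Q,\qquad\tau_Q(h)=\sum_{x\in Q}\|Dh(x)\|_2. \tag{10}$$

Let $\zeta_Q(u)$ be the sum defining $\tau_Q(u)$ with its $\sigma$ largest terms removed. We regard $a(h)$, $\tau(h)$, and $\zeta(u)$ as vectors indexed by the cells. Thus $\|a(h)\|_2=\|h\|_2$ and $\|\tau(h)\|_1=\|h\|_{TV}$, and $\zeta(u)=0$ exactly when $u\in\mathcal C_\sigma$.

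For (2) and (3) we shall bound the error $h$ in the norm $q^{-1}\|a(h)\|_1$. This norm equals $\|h\|_2$ when the error is equally divided among the cells and is smaller otherwise. To obtain a Euclidean bound, we alternate a data step with a TV denoising step, as is done in [5], but with different subproblems. Let $TV_Q(v)$ be the total variation of $v$ on $Q$ with all differences that leave $Q$ replaced by zero.

**Algorithm 2.** Alternating reconstruction. Set $u^0=0$. For $k=0,1,\dots$, solve the convex problems

$$z^k\in\arg\min_z\ \{\|\tau(z-u^k)\|_2:\ \|A_Mz-f\|_2\le\eta\}, \tag{11}$$

$$u^{k+1}|_Q\in\arg\min_v\ TV_Q(v)+7\sqrt\sigma\,\|v-z^k\|_Q\quad\text{for each cell }Q. \tag{12}$$

## 4. Recovery analysis.

We first show that a small piece of a SENSE mask determines a full square of Fourier coefficients, up to a negligible error.

**Lemma 4.1.** *Suppose that the array has bandwidth $b$, that $g(\Gamma)\le g$, and that (8) holds with $C_2$ sufficiently large. Then for every image $h$ and every frequency $\omega_0$,*

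$$\|\hat h\|_{\omega_0+V_q}\le2g\sqrt R\,\|A_{\omega_0+\Gamma_0}h\|_2+N^{-2}\|h\|_2. \tag{13}$$

*Proof.* Translating a mask amounts to modulating the image, which is a unitary operation. We may therefore assume that $\omega_0=0$ and that $\Gamma_0$ is the part of $\Gamma$ in $V_{2q}$. Put $L=\lfloor q/(2b)\rfloor\ge q/(4b)$.

Suppose first that $q\ge C_2\kappa b\log N$. The matrix $G=\bar A_\Gamma^*\bar A_\Gamma$ has its spectrum in an interval $[\alpha,\kappa^2\alpha]$ with $\alpha\ge g^{-2}$. A scaled Chebyshev polynomial $P$ of degree at most $L$ satisfies $P(0)=1$ and, on this interval,

$$|P|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^L\le2e^{-2L/\kappa}\le N^{-2}.$$

Write $1-P(y)=yP_1(y)$. Then

$$h=P_1(G)\bar A_\Gamma^*(\bar A_\Gamma h)+P(G)h,\qquad\|P_1(G)\bar A_\Gamma^*\|^2\le\max_{\alpha\le y\le\kappa^2\alpha}\frac{(1-P(y))^2}{y}\le4g^2.$$

By (4), $G$ couples only frequencies at distance at most $2b$. On $V_q$, the Fourier coefficients of the first summand therefore involve only samples with $|\omega|\le q+2b(L-1)+b\le2q$. Replacing all other samples by zero gives (13).

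Suppose now that $q\ge C_2g^2b^3\log^2N$. For $1\le i\le L$, put $r_i=q+(2i-1)b$ and

$$Z_i=\{k:\ r_i-b<|k|\le r_i+b\}.$$

These rings are disjoint subsets of $V_{2q}$. Call a ring *light* if it contains at most $m=50q^2/(RL)$ points of $\Gamma$. At least $L/2$ rings are light. Define

$$\varepsilon=\frac1{2g\sqrt{Rm}}=\frac{\sqrt L}{10\sqrt2\,gq}\le1,\qquad w(k)=(1+\varepsilon)^{-\#\{i:\ Z_i\text{ is light and }r_i<|k|\}},$$

and define $v$ by $\hat v=w\hat h$.

If $|k-\omega|\le b$ and $w(k)\ne w(\omega)$, then $k$ and $\omega$ lie in the same light ring, and $|w(k)-w(\omega)|\le\varepsilon w(k)$. By (4), the vector $B_\omega v-w(\omega)B_\omega h$ thus vanishes unless $\omega$ lies in a light ring $Z_i$. In that case its norm is at most $\varepsilon\|\hat v\|_{Z_i}$, because $\|B_\omega\|\le1$. Consequently,

$$\|v\|_2\le g\sqrt R\,\|A_\Gamma v\|_2\le g\sqrt R\Big(\sum_{\omega\in\Gamma}w(\omega)^2\|B_\omega h\|_2^2\Big)^{1/2}+g\varepsilon\sqrt{Rm}\,\|v\|_2.$$

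The last term equals $\|v\|_2/2$. We have $w=1$ on $V_q$, $w\le1$ everywhere, and $w\le2^{-\varepsilon L/2}$ outside $V_{2q}$. Since $\|\bar A_\Gamma\|\le n$,

$$\|\hat h\|_{V_q}\le\|v\|_2\le2g\sqrt R\,\|A_{\Gamma_0}h\|_2+2gn\,2^{-\varepsilon L/2}\|h\|_2.$$

Finally, $g\le q\le n$ and $\varepsilon L\ge c\sqrt q/(gb^{3/2})\ge c\sqrt{C_2}\log N$. The last coefficient is therefore at most $N^{-2}$ when $C_2$ is large. ∎

To construct $\Omega$, we use the following case of [21, Thm. 3.4]. Let $U$ be a unitary matrix of order $N_0$ with entries of modulus $N_0^{-1/2}$, and let $r\ge2$ and $m$ be integers with $Cr\log^4(2N_0)\le m\le N_0$. Then some set $T$ of $m$ rows satisfies

$$\tfrac12\|z\|_2^2\le(N_0/m)\|Uz\|_T^2\le\tfrac32\|z\|_2^2$$

for all $z$ with at most $r$ nonzero entries.

Split an arbitrary $z$ into blocks of $r$ entries in order of decreasing modulus. The Euclidean norms of all blocks after the first sum to at most $r^{-1/2}\|z\|_1$. The triangle inequality then gives

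$$\|z\|_2\le\sqrt{2N_0/|T|}\,\|Uz\|_T+3r^{-1/2}\|z\|_1\quad\text{for all }z. \tag{14}$$

If $m>N_0$, we take all rows, and (14) is trivial.

**Lemma 4.2.** *For $p=2^J\ge8$ and $t\ge1$, there is a set $\Omega\subset\mathbb Z_p^2$ with $|\Omega|\le Ct\log^6p$ that satisfies (7).*

*Proof.* Put $r=\lceil CtJ\rceil$, $m_0=\lceil CrJ^4\rceil$, and $m_j=\lceil m_0(1+J4^{j-J})\rceil$ for $1\le j\le J$. If $5m_0J\ge p^2$, take all frequencies. Otherwise apply (14) to the Fourier matrix of $\mathbb Z_{2^j}^2$, with rows indexed by the integer points of $W_j=(-2^{j-1},2^{j-1}]^2$. This gives sets $\Omega_j\subset W_j$ of size $\min\{m_j,4^j\}$. For $\Omega=\{0\}\cup\bigcup_j\Omega_j$ we have

$$|\Omega|\le5m_0J\le Ct\log^6p,\qquad\frac{4^j}{|\Omega_j|}\le\frac{p^2}{m_0J}\le5R'.$$

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ for $\|\xi\|_\infty\le1/8$ and vanishes for $\|\xi\|_\infty\ge1/4$. Put $\chi_j(k)=\chi(2^{-j}k)$ for $0\le j<J$, and put $\chi_J=1$ and $\chi_{-1}=0$. Decompose $v=\sum_{j=0}^Jv_j$ with $\hat v_j=(\chi_j-\chi_{j-1})\hat v$. Then $v_0$ is constant, $\hat v_j$ is supported in $W_j$ for $j\ge1$, and each frequency occurs in at most two of the $v_j$.

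For $0\le j<J$, the convolution kernel $\phi_j$ of $\chi_j$ has sum one. By Poisson summation, it is the periodization of $d^{-2}\check\chi(y/d)$, $y\in\mathbb Z^2$, where $d=p/2^j$ and $\check\chi$ is the rapidly decreasing inverse Fourier transform of $\chi$. Since $\|v-v(\cdot-y)\|_1\le\|y\|_1\|v\|_{TV}$, we get $\|v-\phi_j*v\|_1\le Cd\|v\|_{TV}$. Hence

$$\|v_j\|_1\le C(p/2^j)\|v\|_{TV},\qquad1\le j\le J.$$

Fix such a $j$ and again put $d=p/2^j$. For $y\in\{0,\dots,d-1\}^2$, define $z_y(x)=d\,v_j(y+dx)$ on $\mathbb Z_{2^j}^2$. Then $|\hat z_y|=|\hat v_j|$ on $W_j$. The average of $\|z_y\|_1$ over $y$ is $\|v_j\|_1/d\le C\|v\|_{TV}$. Applying (14) to the best $y$ gives

$$\|v_j\|_2^2\le20R'\|\hat v_j\|_\Omega^2+Cr^{-1}\|v\|_{TV}^2.$$

This also holds for $j=0$. Therefore

$$\|v\|_2^2\le2\sum_j\|v_j\|_2^2\le80R'\|\hat v\|_\Omega^2+CJr^{-1}\|v\|_{TV}^2,$$

and (7) follows from the choice of $r$. ∎

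The next lemma joins the two masks. The squares supplied by Lemma 4.1 determine the samples on $\Omega$ of $q^2$ small images at once, one for each cell.

**Lemma 4.3.** *Under the hypotheses of Lemma 4.1, with $C_1$ and $C_2$ sufficiently large, the mask of Algorithm 1 satisfies*

$$\|a(h)\|_\nu\le Cq^{2/\nu-1}g\,\|\bar A_Mh\|_2+\frac{\|\tau(h)\|_\nu}{300\sqrt\sigma} \tag{15}$$

*for every image $h$ and for $\nu=1,2$.*

*Proof.* Abbreviate $a=a(h)$ and $\tau=\tau(h)$. The Fejér kernel

$$F(y)=\Big(\frac{\sin(\pi y/\ell)}{q\sin(\pi y/n)}\Big)^2$$

is an $n$-periodic trigonometric polynomial of degree $q-1$ and mean $1/q$. For $|y|\le n/2$,

$$F(y)\le\min\{1,\ell^2/(4y^2)\},\qquad\ell|F'(y)|\le C(1+|y|/\ell)^{-2}.$$

Also, $F(y)\ge4/\pi^2$ for $|y|\le\ell/2$.

For a cell $Q$ with center $(y_1,y_2)$, put $\psi_Q(x)=F(x_1-y_1)F(x_2-y_2)$. Then $\hat\psi_Q$ is supported in $V_q$, $\sum_x\psi_Q(x)=\ell^2$, and $\sum_Q\psi_Q=1$. Let $Q+(i,j)$ be the cell at offset $(i,j)\in(-q/2,q/2]^2$ from $Q$. On that cell we have $\psi_Q\le\beta_i\beta_j$, where $\beta_0=1$ and $\beta_i=i^{-2}$ for $i\ne0$. Define the small images

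$$v_Q(z)=\sum_{x\equiv z\ (\mathrm{mod}\ p)}\psi_Q(x)h(x),\qquad z\in\mathbb Z_p^2.$$

We estimate the three terms of (7) for $v_Q$.

First, restricting $v_Q$ to the residues of the pixels of $Q$ gives

$$\|v_Q\|_2\ge\frac{16}{\pi^4}\,a_Q-\sum_{(i,j)\ne0,\ 8\mid i,\ 8\mid j}\beta_i\beta_j\,a_{Q+(i,j)}.$$

The coefficients in the sum total at most $(1+\pi^2/192)^2-1<0.11$, whereas $16/\pi^4>0.16$. By the triangle inequality,

$$\|a\|_\nu\le20\,\big\|(\|v_Q\|_2)_Q\big\|_\nu. \tag{16}$$

Second, periodization commutes with $D$, so $\|v_Q\|_{TV}\le\|\psi_Qh\|_{TV}$. On $Q+(i,j)$, the discrete product rule and the bounds on $F$ and $F'$ give

$$\|D(\psi_Qh)(x)\|_2\le C\beta_i\beta_j\big(\|Dh(x)\|_2+\ell^{-1}|h(x)|\big).$$

For every cell $Q'$ we have $\sum_{x\in Q'}|h(x)|\le\ell a_{Q'}$. Since the $\beta_i$ are summable,

$$\big\|(\|v_Q\|_{TV})_Q\big\|_\nu\le C(\|\tau\|_\nu+\|a\|_\nu). \tag{17}$$

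Third, let $h_k$ be the part of $h$ with frequencies in $c_k+V_q$. Because $\hat\psi_Q$ is supported in $V_q$,

$$\hat v_Q(k)=\frac1p\sum_x\psi_Q(x)h_k(x)e^{-2\pi\mathrm i\,c_k\cdot x/n}.$$

The Cauchy–Schwarz inequality gives $|\hat v_Q(k)|^2\le\sum_x\psi_Q(x)|h_k(x)|^2$. Sum over $Q$ and over $k\in\Omega$, and use Cauchy–Schwarz over the $q^2$ cells when $\nu=1$. This yields

$$\big\|(\|\hat v_Q\|_\Omega)_Q\big\|_\nu\le q^{2/\nu-1}X,\qquad X=\Big(\sum_{k\in\Omega}\|h_k\|_2^2\Big)^{1/2}. \tag{18}$$

Each frequency lies in at most $33^2$ of the squares $c_k+V_{2q}$. By (13) and (9),

$$\sqrt{R'}X\le66g\sqrt{RR'}\,\|A_Mh\|_2+pN^{-2}\|h\|_2\le Cg\|\bar A_Mh\|_2+pN^{-2}\|a\|_\nu.$$

Combining this with (7) and (16)–(18), and using $qp=8n$, we obtain

$$\|a\|_\nu\le Cq^{2/\nu-1}g\|\bar A_Mh\|_2+Ct^{-1/2}\|\tau\|_\nu+C(t^{-1/2}+n^{-3})\|a\|_\nu.$$

Here $t=C_1\sigma$ and $n\ge C_2$, and the constants $C$ do not depend on $C_1$ or $C_2$. For large $C_1$ and $C_2$, the last term can be absorbed on the left, and (15) follows. ∎

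The constants $C_1$ and $C_2$ are now fixed. By (15), problems (2), (3), and (11) have bounded sublevel sets, so they have solutions whenever they are feasible.

**Theorem 4.4.** *Suppose that the array has bandwidth $b$, that $g(\Gamma)\le g$, and that (8) holds. Then the mask of Algorithm 1 satisfies*

$$|M|\le C\rho\,(\log^6\ell)\,|\Gamma|\qquad\text{and}\qquad g_\sigma(M)\le Cg. \tag{19}$$

*Let $u$ be any image and let $\|A_Mu-f\|_2\le\eta$. Let $u^\sharp$ solve (3) or, if $\eta>0$, solve (2) with $\lambda=g\sqrt{sR(M)}/\eta$. Then*

$$\frac{\|a(u^\sharp-u)\|_1}{q}+\frac{\|u^\sharp-u\|_{TV}}{\sqrt s}\le C\Big(\frac{\|\zeta(u)\|_1}{\sqrt s}+g\sqrt{R(M)}\,\eta\Big). \tag{20}$$

*In particular, every $u\in\mathcal C_\sigma$ is the unique solution of (3) for $f=A_Mu$ and $\eta=0$.*

*Proof.* The bound on $|M|$ follows from (9) and Lemma 4.2.

For a set $E$ of pixels, let $\tau^E(h)$ be defined as $\tau(h)$ with the sums restricted to $E$. We have $\|Dh\|_Q\le4a_Q(h)+a_{Q+(1,0)}(h)+a_{Q+(0,1)}(h)$. If $E$ has at most $\sigma'$ pixels in each cell, Cauchy–Schwarz gives

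$$\|\tau^E(h)\|_\nu\le6\sqrt{\sigma'}\,\|a(h)\|_\nu. \tag{21}$$

If $h$ is a difference of two images in $\mathcal C_\sigma$, then $\|\tau(h)\|_2\le6\sqrt{2\sigma}\|h\|_2$. Inserting this into (15) with $\nu=2$ proves that $g_\sigma(M)\le Cg$.

Now put $h=u^\sharp-u$, $\mu=g\sqrt{sR(M)}$, and $Y=\mu\|A_Mh\|_2$. For $\nu=1$, (15) reads

$$\sqrt\sigma\,\|a(h)\|_1\le CY+\tfrac1{300}\|h\|_{TV}. \tag{22}$$

Let $E$ consist of $\sigma$ pixels in each cell at which $\|Du(x)\|_2$ is largest. The triangle inequality, applied separately on $E$ and on its complement, gives

$$\|u+h\|_{TV}-\|u\|_{TV}\ge\|h\|_{TV}-2\|\tau^E(h)\|_1-2\|\zeta(u)\|_1. \tag{23}$$

Using (21) and (22), and adding $Y$ to both sides, we get

$$\tfrac12\|h\|_{TV}+Y\le\|u^\sharp\|_{TV}-\|u\|_{TV}+2\|\zeta(u)\|_1+CY.$$

For problem (3), we have $\|u^\sharp\|_{TV}\le\|u\|_{TV}$ and $Y\le2\mu\eta$. For problem (2), write $\|A_Mu^\sharp-f\|_2=y\eta$. Then $\|u^\sharp\|_{TV}-\|u\|_{TV}\le\mu\eta(1-y^2)$ and $Y\le\mu\eta(1+y)$, and $1-y^2+C(1+y)$ is bounded above. In both cases,

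$$\|h\|_{TV}+Y\le C(\|\zeta(u)\|_1+\mu\eta).$$

Together with (22) and $\sqrt s=q\sqrt\sigma$, this proves (20). ∎

The same mask permits a Euclidean error bound, with a convergence rate that is independent of the conditioning of $A_M$.

**Theorem 4.5.** *Suppose that the array has bandwidth $b$, that $g(\Gamma)\le g$, and that (8) holds. Let $M$ be the mask of Algorithm 1. For every image $u$ with $\|A_Mu-f\|_2\le\eta$, the iterates of Algorithm 2 satisfy*

$$\|z^k-u\|_2\le2^{-k}\|u\|_2+C\Big(\frac{\|\zeta(u)\|_2}{\sqrt\sigma}+g\sqrt{R(M)}\,\eta\Big). \tag{24}$$

*Proof.* Since $u$ is feasible in (11), we have $\|\tau(z^k-u)\|_2\le2\|\tau(u^k-u)\|_2$ and $\|A_M(z^k-u)\|_2\le2\eta$. By (15) with $\nu=2$,

$$\|z^k-u\|_2\le Cg\sqrt{R(M)}\,\eta+\frac{\|\tau(u^k-u)\|_2}{150\sqrt\sigma}. \tag{25}$$

Put $h=u^{k+1}-u$ and $\delta_Q=\|z^k-u\|_Q$. The truncated gradient on $Q$ has operator norm at most $\sqrt8<3$. The argument for (23) therefore gives

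$$TV_Q(u+h)-TV_Q(u)\ge TV_Q(h)-6\sqrt\sigma\,a_Q(h)-2\zeta_Q(u).$$

By optimality in (12), the left side is at most $7\sqrt\sigma\,(2\delta_Q-a_Q(h))$. Hence

$$\theta_Q:=TV_Q(h)+a_Q(h)\le14\sqrt\sigma\,\delta_Q+2\zeta_Q(u).$$

It remains to bound the differences across cell boundaries. At either end of a row or column of $Q$, $|h|$ is at most its mean on that line plus the variation of $h$ along the line. The sum of $|h|$ over one side of $Q$ is thus at most $\theta_Q$. It follows that $\tau_Q(h)\le3\theta_Q+\theta_{Q+(1,0)}+\theta_{Q+(0,1)}$, and so

$$\|\tau(u^{k+1}-u)\|_2\le70\sqrt\sigma\,\|z^k-u\|_2+10\|\zeta(u)\|_2.$$

With (25), this yields

$$\|z^{k+1}-u\|_2\le\tfrac12\|z^k-u\|_2+C\big(\sigma^{-1/2}\|\zeta(u)\|_2+g\sqrt{R(M)}\,\eta\big).$$

By (21), $\|\tau(u)\|_2\le6\sqrt\sigma\|u\|_2+\|\zeta(u)\|_2$. Thus (25) gives (24) for $k=0$, and the recursion gives it for all $k$. ∎

A random choice of $\Gamma$ gives a sample count in terms of one $K\times K$ matrix.

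**Corollary 4.6.** *Suppose that the array has bandwidth $b$, that $\|S(x)\|_2\ge1/2$ for all $x$, and that $q\ge4C_2b\log N$. Let $\Lambda$ be the largest eigenvalue of $N^{-1}\sum_xS(x)S(x)^*$. Then there is a mask without repetitions such that*

$$|M|\le C\Lambda\,s\,\log N\,\log^6\ell$$

*and such that (20) and (24) hold with $g=4$.*

*Proof.* We have $\|B_\omega\|^2=\Lambda$ and $\sum_\omega B_\omega^*B_\omega=\operatorname{diag}(\|S(x)\|_2^2)$. Include each frequency in $\Gamma$ independently with probability $\alpha=\min\{1,C\Lambda\log N\}$. By the matrix Chernoff inequality [22, Thm. 1.1], the spectrum of $A_\Gamma^*A_\Gamma$ lies in $[\alpha/8,2\alpha]$ except with probability at most $2Ne^{-\alpha/(32\Lambda)}$. This bound is less than $1/2$ if $\alpha<1$, and there is no exceptional event if $\alpha=1$. Also, $|\Gamma|\le2\alpha N$ with probability at least $1/2$. A mask with both properties has $g(\Gamma)\le4$ and $\kappa\le4$. Apply Theorems 4.4 and 4.5. ∎

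If the coils are nearly uncorrelated and have comparable energies, then $\Lambda=O(1/K)$, and $s/K$ samples suffice up to logarithms.

*Remark.* Exact band limitation can be relaxed. Suppose that $\max_x\|S(x)-S'(x)\|_2\le c/(gN)$ for an array $S'$ of bandwidth $b$. For every mask, the two normalized matrices then differ in norm by at most $c/(gn)$. This changes $g(\Gamma)$ and $\kappa$ by at most a factor of $3$, and it adds to (15) a term that can be absorbed on the left. Theorems 4.4 and 4.5 therefore hold for $S$ with larger absolute constants.

## 5. Lower bounds.

In this section $d$ is the smallest power of two with $d^2\ge3/\rho$. Then $2\le d\le\ell$ and $d^2<12/\rho$. If an image is supported on one coset of $d\mathbb Z_n^2$, its edge pixels lie in three cosets. It thus has at most $3(\ell/d)^2\le\sigma$ edge pixels in each cell and belongs to $\mathcal C_\sigma$.

### 5.1. Optimality of the product.

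Suppose that some method has Euclidean error at most $g\sqrt{R(M)}\,\eta$ on $\mathcal C_\sigma$ whenever the noise has norm at most $\eta$. Given $u,u'\in\mathcal C_\sigma$, apply it to $f=A_M(u+u')/2$ with $\eta=\|A_M(u-u')\|_2/2$. The triangle inequality shows that $g_\sigma(M)\le g$. The next theorem therefore applies to every such method.

**Theorem 5.1.** *For every array and every mask $M$, there is a mask $\Gamma$, possibly with repetitions, such that $|\Gamma|\le12|M|/\rho$ and $g(\Gamma)\le g_\sigma(M)$.*

*Proof.* Let $\Gamma$ list the $d^2|M|$ frequencies $\omega+(n/d)j$ with $\omega\in M$ and $j\in\mathbb Z_d^2$. Write an arbitrary image as $u=\sum_{y\in\mathbb Z_d^2}u_y$, where $u_y$ is supported on $y+d\mathbb Z_n^2$. Then

$$B_{\omega+(n/d)j}\,u=\sum_ye^{-2\pi\mathrm i\,j\cdot y/d}B_\omega u_y.$$

Both $u_y$ and $0$ belong to $\mathcal C_\sigma$. By Parseval's identity in $j$,

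$$\|\bar A_\Gamma u\|_2^2=\sum_y\|\bar A_Mu_y\|_2^2\ge g_\sigma(M)^{-2}\|u\|_2^2.\qquad∎$$

**Corollary 5.2.** *If the array has bandwidth $b$, $g\ge1$, and $q\ge C_2g^2b^3\log^2N$, then the product law (6) holds.*

*Proof.* The first inequality follows from (19), applied to a mask that attains $R_{\rm lin}(g)$, and is trivial if there is none. The second follows from Theorem 5.1. ∎

### 5.2. Concentrated edges.

If the edges may gather in a region where the sensitivities are almost constant, the coils cannot help.

**Theorem 5.3.** *Let the array have bandwidth $b$, and let the cell size be arbitrary. If $g_\sigma(M)\le g$, then*

$$|M|\ge c\min\{\sigma,\ N/(bg)^2\}.$$

*Proof.* Let $w$ be the integer part of $\min\{\sqrt{\sigma/3},\,n/(51bg)\}$. The claim is trivial if $w=0$, so assume $w\ge1$. Every image supported on a square $T$ of side $w$ has at most $w^2+2w\le\sigma$ edge pixels and lies in $\mathcal C_\sigma$. In particular $g\ge1$, and so $b\le n/51$.

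By Bernstein's inequality, the trigonometric polynomial $S$ has norm at most $2$ on $\mathbb R^2$. By the same inequality,

$$\|S(x)-S(x_0)\|_2\le8\pi bw/n\le1/(2g)\quad\text{for }x,x_0\in T.$$

The columns of $\bar A_M$ indexed by $T$ therefore form a sum of two matrices. The first comes from the constant array $S(x_0)$ and has rank at most $|M|$. The second has squared Frobenius norm at most $w^2/(4g^2)$. Sum the inequality $\|\bar A_Mh\|_2^2\ge g^{-2}$ over an orthonormal basis of the null space of the first matrix. This gives $w^2-|M|\le w^2/4$. ∎

For $q=1$, the class $\mathcal C_\sigma$ consists of all images with at most $s$ edge pixels. If $s\le N/(bg)^2$, that class requires $cs$ samples however many coils there are.

### 5.3. Separated masks.

Poisson masks, such as the one used in [5], keep their samples apart outside a fully sampled center. Algorithm 1 groups its samples instead. We show that this difference can matter even for an array that is perfect for linear SENSE. Call $M$ *$(r,\Delta)$-separated* if each of its frequencies outside $V_r$ has distance at least $\Delta$ from all its other frequencies.

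**Theorem 5.4.** *Let $K$ be a power of four and $n\ge64\sqrt K$. There is an array of $K$ coils, with bandwidth $b=9\sqrt K$ and $\|S(x)\|_2=1$ for all $x$, that has the following properties.*

*(i) A lattice mask $\Gamma$ has $R(\Gamma)=K$ and $g(\Gamma)=\kappa=1$.*

*(ii) Let $M$ be $(r,3b)$-separated, where $r\ge0$ and $r+b\le\sqrt s/15$. If every $u\in\mathcal C_\sigma$ solves (3) for $f=A_Mu$ and $\eta=0$, then $|M|\ge s/(6000\sqrt K)$.*

*Proof.* Put $m=\sqrt K$ and index the coils by $j\in\{0,\dots,m-1\}^2$, with coordinate vectors $e_j$. Let $H(x)=m^{-1}(e^{2\pi\mathrm i\,j\cdot x/n})_j$. Let $W$ be the Hartley matrix, with entries

$$W_{jj'}=m^{-1}\big(\cos(2\pi j\cdot j'/m)+\sin(2\pi j\cdot j'/m)\big).$$

It is real and symmetric, $W^2=I$, and

$$We_j=\tfrac{1-\mathrm i}2H(jn/m)+\tfrac{1+\mathrm i}2H(-jn/m). \tag{26}$$

Define

$$S(x)=U(x)H(x),\qquad U(x)=\tfrac12(I+W)+\tfrac12e^{2\pi\mathrm i\,8mx_1/n}(I-W).$$

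The matrix $U(x)$ is unitary. The array has bandwidth $9m$ and at most $2K$ nonzero coefficients $\gamma_k$, each of the form $(e_j\pm We_j)/(2m)$.

On each coset of $(n/m)\mathbb Z_n^2$, the matrix $U$ is constant and the $K$ vectors $H(x)$ are orthonormal. These cosets are the aliasing classes of $\Gamma=m\mathbb Z_n^2$. Hence $\bar A_\Gamma$ is an isometry, which proves (i).

For (ii), we first claim that every $y\in\mathbb C^K$ satisfies

$$|y^*\gamma_k|\le3\mu/m\quad\text{for all }k,\qquad\text{where }\mu=\max_x|y^*S(x)|. \tag{27}$$

Indeed, $U=I$ when $x_1$ lies in a progression of step $n/(8m)$, and $U=W$ on a translate of that progression. For fixed $x_2$, the functions $y^*H$ and $y^*WH$ are trigonometric polynomials of degree less than $m$ in $x_1$. By Bernstein's inequality, each is bounded by $\mu/(1-\pi/8)\le2\mu$. Equation (26), and the same equation multiplied by $W$, now give $|y^*We_j|\le3\mu$ and $|y^*e_j|\le3\mu$. This proves (27).

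Repetitions do not affect (3) when $\eta=0$, so we remove them. If $u$ solves (3), then some $z=\sum_{\omega\in M}B_\omega^*y_\omega$ is a subgradient of $\|\cdot\|_{TV}$ at $u$. Such a subgradient is $D^*$ applied to a field of vectors of norm at most one. Consequently $\|z\|_\infty\le4$, and by homogeneity $\operatorname{Re}z^*u=\|u\|_{TV}$.

The product de la Vallée Poussin kernel has $\ell_1$ norm at most $9$. Its multiplier equals $1$ on $V_b$ and vanishes for $|k|\ge2b$. For $\omega\in M\setminus V_r$, separation implies that convolving $z$ with this kernel, modulated to the frequency $\omega$, gives exactly $B_\omega^*y_\omega$. Hence $|y_\omega^*S(x)|\le36n$ for all $x$. By (4) and (27), every solution $u$ whose Fourier transform vanishes on $V_{r+b}$ satisfies

$$\|u\|_{TV}\le\frac{108n}{m}\sum_{\omega\in M}\ \sum_{k:\,\gamma_k\ne0}|\hat u(\omega-k)|. \tag{28}$$

Choose $\theta\in\mathbb Z_n^2$ uniformly at random. Let $u(x)=e^{2\pi\mathrm i\,\theta\cdot x/n}$ on $d\mathbb Z_n^2$ and $u(x)=0$ elsewhere. This image belongs to $\mathcal C_\sigma$ and has $s_0=N/d^2>s/12$ isolated spikes, so $\|u\|_{TV}\ge s_0$. Its Fourier transform equals $s_0/n$ on $\theta+(n/d)\mathbb Z_n^2$ and vanishes elsewhere.

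A given frequency lies in this coset with probability $1/s_0$. The right side of (28) therefore has expectation at most $216\sqrt K\,|M|$. The coset meets $V_{r+b}$ with probability at most $9(r+b)^2/s_0\le1/2$. Thus (28) holds with probability at least $1/2$, and $s_0/2\le216\sqrt K\,|M|$. This proves (ii). ∎

For this array and $q\ge9C_2\sqrt K\log N$, Theorem 4.4 recovers all of $\mathcal C_\sigma$ from $Cs(\log^6\ell)/K$ samples. The separated masks of Theorem 5.4 need more by a factor of at least $c\sqrt K/\log^6\ell$. This is a worst-case statement about arrays and does not assert such a loss for every array.

## 6. Conclusions.

For band-limited coils, and for images whose edge density is bounded on sufficiently many cells, the best Cartesian reduction factor is the best SENSE reduction factor divided by the edge density. This holds up to a factor $C\log^6\ell$ and a constant factor in the geometry factor. A product mask attains it. With that mask, TV minimization is exact on the class and stable in a cellwise averaged norm, and Algorithm 2 is stable in the Euclidean norm. The law can fail if only the total number of edge pixels is bounded, and TV minimization can fall short of it if the samples must be well separated.

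The analysis assumes known periodic sensitivities and noise of bounded norm. Its constants are large, so it describes scaling and does not predict reduction factors at clinical image sizes. The optimal logarithmic factor and the extension to non-Cartesian trajectories are not settled here.
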